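# MULTI-STEP LEVERAGE CLASSIFIER: NEARLY MINIMAX PILOT-GUIDED SUBSAMPLING FOR THE HINGE RISK

Claude

*Autonomous unpublished manuscript*

*Abstract:* Optimal subsampling for the support vector machine (SVM) rests on asymptotic variances in smooth nonseparable models. We determine what it can achieve on arbitrary data. Consider schemes that draw $K$ subsamples of size $n$, weighting each point by a function of that point and the earlier subsamples. Suppose the best linear rule on $\mathbb R^p$ has hinge risk at most $L$, and put $J=\lceil K/2\rceil$. For fixed $K$, $p\ge 2K+5$, and norm bounds that are sufficiently large fixed powers of $n$, the minimax excess hinge risk is $L\sqrt{p/n}+(p/n)^J$ when $K$ is even. It has the additional term $\sqrt{L(p/n)^J}$ when $K$ is odd. These rates hold up to logarithmic factors, once $n$ exceeds $p$ by such a factor. They are attained by a classifier that uses margins and leverage scores and ends with one weighted SVM fit. Its output is a piecewise rule, not a hyperplane. On every data set of size $N$, it follows that $O(\log N)$ subsamples of size $p/\varepsilon^2$, up to logarithmic factors, give expected hinge risk at most $1+\varepsilon$ times that of the full-sample SVM, plus $1/N$. A variant without a running-time guarantee treats the classification error, through the ramp loss, and is nearly minimax for $K\le4$.

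*Keywords and phrases:* Classification; Leverage score; Minimax rate; Optimal subsampling; Support vector machine.

## 1. Introduction

Suppose that a classifier is to be trained on $\mathcal D_N=\{(X_j,Y_j)\}_{j=1}^N$, with $X_j\in\mathbb R^p$ and $Y_j\in\{-1,1\}$, and that $N$ is too large for a direct fit. Optimal subsampling uses a pilot subsample to decide which points are informative, and then fits the model to a second subsample. Fithian and Hastie (2014) and Wang et al. (2018) developed this approach for logistic regression, and Mineiro and Karampatziakis (2013) studied sampling in proportion to the loss of a pilot model.

Han et al. (2023) brought the approach to the linear SVM under the name *leverage classifier*. Their probabilities minimize an asymptotic variance. This requires continuous densities, overlapping classes, a positive definite Hessian and a fixed dimension. They leave open the use of prediction accuracy or classification error as the criterion, and the balance between accuracy and cost. Behind these lies a basic question: how small can the subsamples be if the result must classify as well as the full-sample SVM?

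For least squares, leverage sampling achieves relative error $\varepsilon$ on every data set, with a size that depends only on $p$ and $\varepsilon$. The known analogues for classification carry an extra parameter. Munteanu et al. (2018) introduced a separability measure $\mu$. Subsamples of size about $\mu^2p/\varepsilon^2$ suffice for the hinge loss (Mai et al., 2021), and $\mu p/\varepsilon^2$ for the logistic loss (Munteanu and Omlor, 2024). If some linear rule has hinge risk $L$, then $\mu\ge(1-L)/L$, so these bounds are weakest when the SVM is most accurate. With ridge penalty $\lambda$, the dimension-free size is about $(\lambda\varepsilon)^{-2}$ (Alishahi et al., 2026). All these results preserve the entire objective, which is more than prediction requires.

Adaptive sampling is understood in two other settings. On separable data, boosting by majority reduces the error geometrically (Schapire, 1990; Freund, 1995), and the hard-margin SVM can be computed in a number of rounds proportional to $p$ (Clarkson, 1995; Assadi et al., 2019). Haghtalab et al. (2025) study a related trade-off between rounds and samples for learning from several distributions. On noisy data, Hanneke (2025) showed that sequential active learning has leading excess error $L\sqrt{p/n}$, with $L$ the best error rate. His idea of treating a region of disagreement separately also underlies our last step. With hidden labels, however, a term of order $1/n$ is unavoidable for hyperplanes (Dasgupta, 2005), so the size needed for a relative error still grows as $L$ decreases.

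In this paper, we study pilot-guided subsampling with any number of steps, using prediction as the criterion. We make three contributions.

1. For fixed $K$, $p\ge2K+5$ and large polynomial norm bounds, we find the minimax excess hinge risk up to logarithmic factors, at every noise level. The rate depends on the parity of $K$. On nearly separable data, two steps are no better in the worst case than one uniform subsample, whereas three steps square the error.

2. We obtain relative error $\varepsilon$ in expected hinge risk, plus $1/N$, from $O\{1+\log N/\log(1/\varepsilon)\}$ subsamples of size about $p/\varepsilon^2$. The bound holds on every data set. It does not involve $\mu$, and $\lambda$ and the scale of the data enter only through logarithms. The price is that the classifier is not a hyperplane.

3. We give the corresponding bound for the ramp loss, which controls the classification error of the best hyperplane. It is nearly minimax for $K\le4$. This variant is not computationally efficient.

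Section 2 sets up the problem, Section 3 states the results, and Section 4 lists open questions. The proofs are in the Supplementary Material.

## 2. Support vector machine and multi-step subsampling

### 2.1 Support vector machine

Write $z=(x,y)$, $\tilde x=(1,x^\top)^\top$ and $f_\beta(x)=\tilde x^\top\beta$. Let $P$ be the empirical distribution of $\mathcal D_N$, and write $Pg=\int g\,dP$. The hinge risk of a function $h$ is
$$\mathcal L(h)=P[1-Yh(X)]_+ .$$
It bounds the error rate of $\operatorname{sign}h$. If $|h|\le1$, it is twice the error rate of the rule that predicts $1$ with probability $\{1+h(x)\}/2$. The full-sample SVM $\hat\beta$ minimizes $\mathcal L(f_\beta)+\lambda\|\beta_1\|^2/2$, where $\beta_1$ is the slope vector.

Let $\mathcal B=\{\beta\in\mathbb R^{p+1}:\|\beta\|\le B\}$ with $B\ge1$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Our benchmarks are
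$$L^*=\min_{\beta\in\mathcal B}\mathcal L(f_\beta),\qquad L^\circ=\min_{\beta\in\mathcal B}\mathcal L(\operatorname{clip}f_\beta)\le L^* .$$
Comparison with $\beta=0$ gives $\|\hat\beta_1\|\le\sqrt{2/\lambda}$, and the intercept can be taken to be at most $1+\|\hat\beta_1\|\max_j\|X_j\|$ in absolute value. Thus $L^*\le\mathcal L(f_{\hat\beta})$ whenever
$$B\ge1+\sqrt{2/\lambda}\,\bigl(1+\max_j\|X_j\|\bigr).\tag{2.1}$$

### 2.2 Multi-step subsampling

Algorithm 1 defines the class of procedures under study.

> **Algorithm 1. A $K$-step scheme.**
>
> **Step 1** For $k=1,\dots,K$, choose a function $w_k(x,y)\ge0$, using only the earlier subsamples and auxiliary randomness. Draw $n$ points from $\mathcal D_N$ with replacement, with probabilities proportional to $w_k(X_j,Y_j)$. If $Pw_k=0$, the subsample is empty.
>
> **Step 2** Return any function $\hat h$ computed from the $K$ subsamples.

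The sampling rules of Wang et al. (2018) and Han et al. (2023) have this form with $K=2$. Scores computed jointly from all the data, such as Lewis weights, do not.

The exact normalizing constant $Pw_k$ is not revealed, because one real number can encode the data set. Our lower bound does allow each draw to come with an independent exponential variable of rate $Pw_k$. These variables give $Pw_k$ to relative accuracy $n^{-1/2}$, as Poisson subsampling would. Our classifier does not use them.

## 3. Minimax theory and multi-step leverage classifier

The only condition on the data is a known scale.

**Assumption 1.** $P\|\tilde X\|\le R$.

Below, $c$ and $C$ denote positive absolute constants, and
$$\Delta_K(L,\delta)=L\delta^{1/2}+\delta^{\lceil K/2\rceil}+\mathbb I(K\text{ odd})\bigl(L\delta^{\lceil K/2\rceil}\bigr)^{1/2}.$$

### 3.1 Lower bound

**Theorem 1 (Limits of pilot-guided subsampling).** *Let $2K+5\le p\le n$, $0\le L\le1$ and $B,R\ge n^{CK}$. For every $K$-step scheme there is a finite data set satisfying Assumption 1, with $L^*=L^\circ\le L$, on which*
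$$\mathbb E\,\mathcal L(\hat h)-L^*\ \ge\ c\,\Delta_K\!\left(L,\frac{cp}{K^4n}\right).$$

For the first four values of $K$ the rate is as follows.

| $K$ | Order of $\Delta_K(L,\delta)$ |
|---|---|
| 1 | $\sqrt{L\delta}+\delta$ |
| 2 | $L\sqrt\delta+\delta$ |
| 3 | $L\sqrt\delta+\sqrt L\,\delta+\delta^2$ |
| 4 | $L\sqrt\delta+\delta^2$ |

The parity has a simple cause. One step can find a small region in which the current rule errs. That region may contain just as many points of the other label, and a further step is needed to see them.

### 3.2 Multi-step leverage classifier

Let $n\ge2$ and put
$$D=(p+1)\log(n^{K+1}BR),\qquad\delta=400KD/n .$$
We require $\delta\le1/4$ and choose a tuning parameter $r\in[2,\delta^{-1/2}]$. In this subsection,
$$J=\lceil K/2\rceil,\qquad a_j=r\delta^j\ \ (j\ge0),\qquad b_\beta(z)=\tfrac12[1-yf_\beta(x)]_+ .$$

**Scores.** Each pilot produces a distribution $Q$ on $\mathcal B$, with mean $\bar\beta$ and covariance $\Sigma$. The leverage of $x$ is $\sigma(x)=(\tilde x^\top\Sigma\tilde x)^{1/2}$, so $\Sigma$ takes the place of the inverse Hessian. The *score* of $Q$ is
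$$U(x,y)=\tfrac12\bigl[1+\operatorname{clip}\{yf_{\bar\beta}(x)+\kappa\sigma(x)\}\bigr].\tag{3.1}$$
Here $\kappa$ is any number in $[1/8,1/4]$ and may depend on $(x,y)$, which leaves room for numerical error. Let $y^-(x)$ be the label with the smaller score, with ties broken arbitrarily, and put $\tau(x)=U(x,y^-(x))$.

**States.** At each step, every $x\in\mathbb R^p$ is in one of three states, which determines its weights.

- *Open.* Each label $y$ has a number $u=u(x,y)\le J-1$ of strikes, and $w_k(x,y)=\max(\delta^{J-1-u},a_{K-J-u})$. A label with $J-1$ strikes is *at risk*.
- *Contested.* One label $y_0(x)$ is the *leader* and has weight $a_{K-k}$. The other label is at risk and has weight $r$.
- *Closed.* There is a leader $y_0(x)$, and both labels have weight $v(x)$. This state is permanent.

At the end of step $k\le K-1$, a score $U$ updates each $x$ that is not closed.

- **(a)** If $y^-$ is at risk, and either $\tau\le1/r$ or $k=K-1$, then $x$ is closed with leader $-y^-$. We set $v(x)=0$ if $k<K-1$, and $v(x)=r\tau(x)$ if $k=K-1$.
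- **(b)** Otherwise, a contested $x$ is unchanged. At an open $x$, the label $y^-$ receives a strike. If this is its $J$th strike, $x$ becomes contested with leader $-y^-$.

With this update we associate the function
$$\alpha(z)=\frac{2}{2+v(x)}\,\mathbb I\{\text{rule (a) closes }x\text{ at this step, and }y=y^-(x)\}.\tag{3.2}$$

The strikes follow boosting by majority. On noisy data, that argument alone bounds the risk only by a multiple of $L^*$. Rule (a) therefore discards a label only when its score is very small. In addition, the pilot puts the extra cost $\alpha$ on points that it is about to give up. This ensures that no linear rule could have gained much on them.

> **Algorithm 2. Multi-step leverage classifier.**
>
> **Step 1** Declare every $x$ open, with no strikes.
>
> **Step 2** For $k=1,\dots,K-1$, draw $Z_1,\dots,Z_n$ with weight $w_k$, and let $Q_0$ be uniform on $\mathcal B$. For $i=1,\dots,n$, let $U_i$ be the score of $Q_{i-1}$, let $\alpha^{(i)}$ be the function (3.2) that an update by $U_i$ would produce, and set
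> $$dQ_i(\beta)\propto\exp\Bigl\{-\frac{\alpha^{(i)}(Z_i)+200/r}{400\,w_k(Z_i)}\,b_\beta(Z_i)\Bigr\}\,dQ_{i-1}(\beta).$$
> Then update the states by $U_I$, where $I$ is uniform on $\{1,\dots,n\}$.
>
> **Step 3** Draw $Z_1,\dots,Z_n$ with weight $w_K$, and fit the weighted SVM
> $$\tilde\beta\in\arg\min_{\beta\in\mathcal B}\sum_{i=1}^n\rho(Z_i)\,b_\beta(Z_i).$$
> If $x$ is not closed, $\rho=1/(r-1)$. If $x$ is closed, $\rho=1/v$ for the leader and $\rho=1/(v+2)$ for the other label.
>
> **Step 4** Return $\hat h=h_{\tilde\beta}$, where $h_\beta=(y_0+v\operatorname{clip}f_\beta)/(1+v)$ at closed points and $h_\beta=\operatorname{clip}f_\beta$ elsewhere.

**Theorem 2 (Hinge risk).** *Suppose Assumption 1 holds and $2\le r\le\delta^{-1/2}$. Then Algorithm 2 satisfies*
$$\mathbb E\,\mathcal L(\hat h)\le\Bigl(1+\frac{200K}{r}\Bigr)L^*+\begin{cases}4\delta^{J},&K\text{ even},\\4r\delta^{J},&K\text{ odd}.\end{cases}\tag{3.3}$$
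*If $L^*\le L$, a suitable $r$ gives $\mathbb E\,\mathcal L(\hat h)-L^*\le CK\Delta_K(L,\delta)$. For even $K$ one may take $r=\delta^{-1/2}$, which requires no knowledge of $L$.*

When $K$ is fixed and $B,R$ are fixed powers of $n$, $\delta$ has order $p\log n/n$. Under the conditions of Theorem 1, the two bounds then agree up to logarithmic factors. Letting $K$ grow in Theorem 2 gives a relative error.

**Corollary 1 (Relative error).** *Let $0<\varepsilon\le1/2$, and suppose Assumption 1 and (2.1) hold. There are*
$$K=O\Bigl(1+\frac{\log N}{\log(1/\varepsilon)}\Bigr),\qquad n=O\Bigl(\frac{K^4p}{\varepsilon^2}\log\frac{KpBR}{\varepsilon}\Bigr)$$
*such that Algorithm 2, with $r=200K/\varepsilon$, satisfies*
$$\mathbb E\,\mathcal L(\hat h)\le(1+\varepsilon)\,\mathcal L(f_{\hat\beta})+1/N .$$

By the first term in Theorem 1, the factor $p/\varepsilon^2$ is necessary, up to powers of $K$, in the range of that theorem.

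The full data are used only to update the states and draw the subsamples. This costs $O(Np^2)$ operations per step, as do the A-optimal probabilities of Han et al. (2023). Each $Q_i$ is log-concave, and the freedom in $\kappa$ means that its mean and covariance are needed only to constant accuracy relative to $\Sigma$. They can be computed in time polynomial in $n$, $\log(NBR)$ and $\log(1/\varepsilon')$, with total failure probability $\varepsilon'$ (Lovász and Vempala, 2006). Failure adds at most $2\varepsilon'$ to (3.3). The remaining cost is one weighted SVM on $n$ points.

### 3.3 Classification error and test risk

Suppose $\|\beta\|=1$ and $|f_\beta(X_j)|\ge1/B$ for all $j$. Then $L^\circ/2$ is at most the error rate of the hyperplane $\beta$. Since $B$ enters only through its logarithm, $L^\circ$ is a natural benchmark for classification error.

The *ramp version* of Algorithm 2 allows any integer $1\le J\le\lceil K/2\rceil$ and uses
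$$b_\beta(z)=\tfrac12\{1-y\operatorname{clip}f_\beta(x)\},\qquad U(z)=\int\{1-b_\beta(z)\}\,dQ(\beta),$$
with $a_0=r$ and $a_j=(r\delta)^j$ for $j\ge1$. It is nonconvex, and we make no claim about its running time.

**Theorem 3 (Classification error).** *Under the conditions of Theorem 2, the ramp version satisfies*
$$\mathbb E\,\mathcal L(\hat h)\le\Bigl(1+\frac{200K}{r}\Bigr)L^\circ+4\max(\delta^J,\delta a_{K-J}).\tag{3.4}$$
*For $K\le4$ and $J=\lceil K/2\rceil$, this is (3.3) with $L^\circ$ in place of $L^*$. For every $K$, the choice $J=\lceil K/3\rceil$ makes the last term at most $4\delta^{K/3}$.*

The last result accounts for the randomness of the training data as well.

**Corollary 2 (Test risk).** *Let $\mathcal D_N$ be an i.i.d. sample from a population satisfying Assumption 1, and define $\mathcal L$, $L^*$ and $L^\circ$ under that population. Suppose $2\le r\le\delta^{-1/2}$ and $N\ge4Kn$. Either version of Algorithm 2 can be run in one scan of $\mathcal D_N$, retaining at most $Kn$ points, so that (3.3) or (3.4), respectively, holds with the extra term $CK^2rD/N+\delta^J$.*

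For example, let $L^*\le L$, take $r$ of order $1+\sqrt{LN/p}$, and take an even $K$ of order $\log N$. Provided $N\ge4Kn$, about $LN+p$ retained points give the usual full-sample excess risk $\sqrt{Lp/N}+p/N$, both up to logarithmic factors.

## 4. Conclusion

We have found the worst-case value of each additional pilot for the hinge risk, up to logarithmic factors. With logarithmically many pilots, subsampling for classification admits a relative-error guarantee like the one known for least squares.

Several questions remain. For the classification error with $K\ge5$, Theorems 1 and 3 do not match. Theorem 1 does not cover schemes that compute exact summaries of the full data. We do not know whether the factor $\log(BR)$ can be removed, or whether the logistic loss obeys a similar law. Finally, our constants are large and we report no experiments, so a practical version of the pilot step is still needed.

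## References

Alishahi, M., Munteanu, A., Omlor, S., and Phillips, J. M. (2026). Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.

Assadi, S., Karpov, N., and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. *PODS*.

Beygelzimer, A., Dasgupta, S., and Langford, J. (2009). Importance weighted active learning. *ICML*.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499.

Dasgupta, S. (2005). Coarse sample complexity bounds for active learning. *NIPS*.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics*, 42:1693–1724.

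Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285.

Haghtalab, N., Montasser, O., and Qiao, M. (2025). Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.

Han, Y., Yu, J., Zhang, N., Meng, C., Ma, P., Zhong, W., and Zou, C. (2023). Leverage classifier: another look at support vector machine. arXiv:2308.12444.

Hanneke, S. (2025). Agnostic active learning is always better than passive learning. *NeurIPS*.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108:212–261.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358.

Mai, T., Musco, C., and Rao, A. (2021). Coresets for classification: simplified and strengthened. *NeurIPS*.

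Mineiro, P. and Karampatziakis, N. (2013). Loss-proportional subsampling for subsequent ERM. *ICML*.

Munteanu, A. and Omlor, S. (2024). Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. *ICML*.

Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. P. (2018). On coresets for logistic regression. *NeurIPS*.

Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning*, 5:197–227.

Wang, H., Zhu, R., and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113:829–844.

---

# Supplementary Material

## Appendix A: Preliminary lemmas

Appendices A–C treat the hinge and ramp versions together. The tools are exponential weights (Littlestone and Warmuth, 1994), the shrunken comparison set of Blum and Kalai (1999), and a PAC-Bayesian change of measure (Catoni, 2007).

Put $\zeta=(n^{K+1}BR)^{-1}$. For $\beta\in\mathcal B$, let $Q^\beta$ be uniform on $(1-\zeta)\beta+\zeta\mathcal B$. This subset of $\mathcal B$ has $Q_0$-measure $e^{-D}$, so Jensen's inequality gives
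$$Q^\beta G\le D+\log Q_0e^G\tag{S.1}$$
for every bounded $G$. For $\beta'$ in the same set,
$$|b_{\beta'}(z)-b_\beta(z)|\le\zeta B\|\tilde x\|.\tag{S.2}$$
Let $\beta^*$ minimize $Pb_\beta$ over $\mathcal B$, and put $b^*(z)=b_{\beta^*}(z)+\zeta B\|\tilde x\|$.

For a score $U$, write $t(z)=U(x,-y)$. Then $t\ge\tau$. Since $U(x,1)+U(x,-1)\ge1$, we also have $t\ge1/2$ when $y=y^-$. At step $k$, define
$$\psi=\min(w_k,\,2t/r)\quad\text{(hinge)},\qquad\psi=2t\min(w_k,\,1/r)\quad\text{(ramp)}.$$
We write $\alpha_k$ and $\psi_k$ for the functions given by the score $U_I$ selected at step $k$.

**Lemma S.1.** *Let $U$ be the score of a distribution $Q$ arising in Algorithm 2. Fix $z$, and regard $b=b_\beta(z)$ as a function of $\beta$. For $0\le a\le1/200$ and $q\ge0$,*
$$\log Qe^{a(1-b)}\le2aU(z),\qquad\log Qe^{-qb}\le\begin{cases}-\min(1,qt)/18&\text{(hinge)},\\-t\min(1,q)/2&\text{(ramp)}.\end{cases}$$

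*Proof.* We use $1-e^{-q}\ge\min(1,q)/2$. In the ramp version, $0\le b\le1$ and $Qb=t=1-U$. Both claims follow from the convexity bounds $e^{a(1-b)}\le1+2a(1-b)$ and $e^{-qb}\le1-(1-e^{-q})b$.

In the hinge version, $Q$ is log-concave. Write $g=\{1+yf_\beta(x)\}/2=\bar g+sV$, where $s=\sigma(x)/2$ and $V$ is log-concave with mean $0$ and variance $1$. Such a variable satisfies $Q(V\le0)\ge1/e$ and has density at most $1$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Hence $Q(V\le-1/4)\ge1/e-1/4>1/9$. On that event $b=[1-g]_+\ge t$, because $\kappa\le1/4$. Thus $Qe^{-qb}\le1-(1-e^{-qt})/9$, which gives the second claim.

The first claim is trivial if $U=1$. Otherwise $\bar g+s/8\le U$, and so
$$1-b=\min(g,1)\le U+\min\{s(V-1/8),1\}.$$
It suffices to show that $F=Q\exp[\min\{as(V-1/8),a\}]\le1$. If $as\le0.12$, the inequality $e^{\min(x,1)}\le1+x+x^2$ gives
$$F\le1-as/8+(65/64)(as)^2\le1 .$$
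If $as>0.12$, splitting according to the sign of $V$ gives $F\le e^{-1}e^{-0.015}+(1-e^{-1})e^{0.005}<1$. $\square$

**Lemma S.2.** *For every $z$ and $k\le K-1$, $\ \delta\{w_{k+1}(z)-w_k(z)\}\le\psi_k(z)$.*

*Proof.* All weights are at most $r$, and $r\delta\le1/r$. Labels at risk have weight at least $1$. For $j\ge1$ we have $\delta a_{j-1}\le a_j\le r\delta$. An open point enters step $k$ with $k-1$ strikes in total, so if one label is at risk, the other has $k-J$ strikes. Including the contested case, we get
$$w_k(x,y)\ge a_{K-k}\quad\text{whenever }-y\text{ is at risk}.\tag{S.3}$$

The weight of $z=(x,y)$ can increase in only three ways.

(i) *The point is closed at step $k=K-1$.* By (S.3), both labels have $w_k\ge a_1=r\delta$. Therefore $\delta w_K=r\delta\tau\le t\min(w_k,1/r)\le\psi_k$.

(ii) *The point is not closed, and $y=y^-$.* Then $t\ge1/2$, so $\psi_k\ge\min(w_k,1/r)$. We always have $\delta w_{k+1}\le1/r$. We also have $\delta w_{k+1}\le w_k$. This is clear if $y$ is at risk, and otherwise follows from the weight formulas and $\delta a_{j-1}\le a_j$.

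(iii) *The point is contested after the step, with leader $y=-y^-$.* Rule (a) did not apply, so $t=\tau>1/r$ and $j=K-k-1\ge1$. Here $w_{k+1}=a_j$, and $w_k\ge a_{j+1}$ by (S.3). In the hinge version, $\delta a_j=a_{j+1}\le w_k$ and $\delta a_j\le\delta\le r^{-2}\le t/r$. In the ramp version, $\delta a_j=a_{j+1}/r\le t\min(w_k,1/r)$. $\square$

## Appendix B: Proof of Theorems 2 and 3

**Lemma S.3 (A pilot step).** *For $k\le K-1$, conditionally on the earlier steps,*
$$\mathbb E\,P\{\alpha_k(1-b^*)+\psi_k\}\le\frac{200}{r}Pb^*+\frac{400D}{n}Pw_k .$$

*Proof.* Write $w=w_k$. Both $\alpha$ and $\psi$ vanish where $w=0$, so we may assume $Pw>0$. Let $\psi^{(i)}$ correspond to $U_i$, and define
$$\phi_i(\beta)=\frac{\alpha^{(i)}(1-b_\beta)-200\,b_\beta/r}{400\,w}(Z_i).$$
Then $dQ_i\propto e^{\phi_i}dQ_{i-1}$.

We suppress the index $i$ and the argument $Z_i$. If $\alpha>0$, the label is at risk and equals $y^-$. In that case $w\ge1\ge\alpha$ and $\psi\ge1/r$, while rule (a) and (3.2) give $\alpha U\le2/r$. So in all cases $\alpha\le w$ and $\alpha U\le2\psi$.

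Apply the Cauchy–Schwarz inequality, and then Lemma S.1 with $a=\alpha/(200w)$ and $q=1/(rw)$. This gives
$$400\,w\log Q_{i-1}e^{\phi_i}\le2\alpha U-\begin{cases}\frac{100}{9}\min(w,t/r)&\text{(hinge)},\\100\,t\min(w,1/r)&\text{(ramp)}.\end{cases}$$
The subtracted term is at least $5\psi$ in both versions, so the right side is at most $-\psi$.

The normalizing constants telescope: $\sum_i\log Q_{i-1}e^{\phi_i}=\log Q_0e^{\sum_i\phi_i}$. Now (S.1) and (S.2) at $\beta^*$ yield
$$\sum_{i=1}^n\frac{\alpha^{(i)}(1-b^*)-200\,b^*/r+\psi^{(i)}}{w}(Z_i)\le400D .$$
The functions $\alpha^{(i)}$ and $\psi^{(i)}$ are determined before $Z_i$ is used, and $Z_i$ has law $wP/Pw$. Take expectations and multiply by $Pw/n$. Since $I$ is uniform, the lemma follows. $\square$

**Lemma S.4 (The last step).** *Conditionally on the pilot steps,*
$$\tfrac12\mathbb E\,\mathcal L(\hat h)\le\Bigl(1+\frac2r\Bigr)Pb^*+\sum_{k<K}P\{\alpha_k(1-b^*)\}+\frac DnPw_K+\zeta BR .$$

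*Proof.* Write $w=w_K$. A point can be open at step $K$ only if $K=2J-1$ and both labels have $J-1$ strikes. Hence $w=r$ at every point that is not closed.

Let $\chi(z)$ indicate that $x$ is closed and $y\ne y_0(x)$. Set $\rho=0$ where $w=0$, and define
$$\ell_\beta=\tfrac12(1-y\operatorname{clip}f_\beta)\le b_\beta,\qquad\xi_\beta=\rho(\ell_\beta-\chi)>-1 .$$
We need two pointwise inequalities:
$$\tfrac12(1-yh_\beta)\le\chi+w(1-e^{-\xi_\beta}),\tag{S.4}$$
$$\chi+w\rho(b^*-\chi)\le(1+2/r)\,b^*+\sum_{k<K}\alpha_k(1-b^*).\tag{S.5}$$

For (S.4), use $1-e^{-\xi}\ge\xi/(1+\xi)$. If $x$ is not closed, the right side is at least $r\ell_\beta/(r-1+\ell_\beta)\ge\ell_\beta$. If $x$ is closed, the left side equals $\chi+v(\ell_\beta-\chi)/(v+1)$, and the case $v=0$ is trivial. For $v>0$, the quantity $w\xi_\beta/(1+\xi_\beta)$ equals $v\ell_\beta/(v+\ell_\beta)$ when $\chi=0$, and $v(\ell_\beta-1)/(v+1+\ell_\beta)$ when $\chi=1$. Both are at least $v(\ell_\beta-\chi)/(v+1)$.

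For (S.5), the left side is $rb^*/(r-1)$ if $x$ is not closed. At a closed point it is at most $b^*$ if $\chi=0$, and equals $b^*+2(1-b^*)/(v+2)$ if $\chi=1$.

If $Pw=0$, the lemma follows at once. Otherwise put
$$G(\beta)=\frac{n\,P\{w(1-e^{-\xi_\beta})\}}{Pw}-\sum_{i=1}^n\xi_\beta(Z_i).$$
Independence and $1-x\le e^{-x}$ give $\mathbb Ee^{G(\beta)}\le1$ for each $\beta$. By (S.1) and Jensen's inequality, $\mathbb E\,Q^{\tilde\beta}G\le D$.

For $\beta$ in the support of $Q^{\tilde\beta}$, (S.2) and the definition of $\tilde\beta$ give $\sum_i\xi_\beta(Z_i)\le\sum_i\{\rho(b^*-\chi)\}(Z_i)$. For the same $\beta$, $\mathcal L(\hat h)/2\le\mathcal L(h_\beta)/2+\zeta BR$. Integrating (S.4) over $P$ and $Q^{\tilde\beta}$ therefore gives
$$\tfrac12\mathcal L(\hat h)\le P\chi+\frac{Pw}{n}\Bigl[Q^{\tilde\beta}G+\sum_i\{\rho(b^*-\chi)\}(Z_i)\Bigr]+\zeta BR .$$
Take expectations and apply (S.5). $\square$

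**Proof of Theorems 2 and 3.** Combine Lemmas S.3 and S.4, and recall that $400D/n=\delta/K$:
$$\tfrac12\mathbb E\,\mathcal L(\hat h)\le\Bigl(1+\frac{200K}{r}\Bigr)Pb^*+\mathbb E\,P\Bigl(\frac\delta K\sum_{k\le K}w_k-\sum_{k<K}\psi_k\Bigr)+\zeta BR .$$
By Lemma S.2, each $\delta w_k$ is at most $\delta w_1+\sum_{j<K}\psi_j$. So the middle term is at most $\delta w_1=\max(\delta^J,\delta a_{K-J})$.

Next, $Pb^*\le Pb_{\beta^*}+\zeta BR$. Since $D\ge1$, we have $n\ge1600K$ and $\delta\ge1/n$. The terms containing $\zeta$ thus total at most $102Kn^{-K-1}\le\delta^J$. Hence
$$\mathbb E\,\mathcal L(\hat h)\le(1+200K/r)\cdot2Pb_{\beta^*}+4\max(\delta^J,\delta a_{K-J}).$$

In the hinge version, $2Pb_{\beta^*}=L^*$ and $\delta a_{K-J}=r\delta^{K-J+1}$, which gives (3.3). For the rate, take $r=\delta^{-1/2}$ if $K$ is even, and $r=\min\{\delta^{-1/2},\max(2,\sqrt{L/\delta^J})\}$ if $K$ is odd.

In the ramp version, $2Pb_{\beta^*}=L^\circ$, which gives (3.4). For $K=1,2,3,4$ and $J=\lceil K/2\rceil$, the maximum equals $r\delta$, $\delta$, $r\delta^2$ and $\delta^2$, respectively. For $K\ge2$ and $J=\lceil K/3\rceil$, we have $\delta a_{K-J}\le\delta^{1+(K-J)/2}\le\delta^{K/3}$. For $K=1$, we have $r\delta\le\delta^{1/2}$. $\square$

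## Appendix C: Proof of the corollaries

**Proof of Corollary 1.** Let $K$ be the smallest even integer with $4\varepsilon^K\le1/N$. A value of $n$ of the stated order makes $\delta\le r^{-2}\le\varepsilon^2$. Apply (3.3) and $L^*\le\mathcal L(f_{\hat\beta})$. $\square$

**Proof of Corollary 2.** Appendices A and B hold for any distribution $P$, so let $P$ be the population. Split the data into $K$ parts of size $N'=\lfloor N/K\rfloor\ge4n$. In step $k$, scan the $k$th part. At each point $Z$, record $Z$ with probability $w_k(Z)/(2r)$, record a blank with probability $2n/N'$, and otherwise record nothing. Use the first $n$ records. A blank leaves $Q_i$ unchanged and contributes nothing in Step 3.

Suppose first that each part is extended indefinitely, and put $w_0=4rn/N'$. The records are then i.i.d., and their nonblank part has measure $w_kP/(Pw_k+w_0)$. With $\phi_i=\xi_\beta=0$ on blanks, the proofs of Lemmas S.3 and S.4 apply with $Pw_k+w_0$ in place of $Pw_k$. This adds $2\delta w_0\le CK^2rD/N$ to the final bound.

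By Chernoff's inequality, a part yields fewer than $n$ records with probability at most $e^{-n/4}$. In that case return $\hat h=0$. The cost is at most $Ke^{-n/4}\le\delta^J$, because $n\ge1600KD$. $\square$

## Appendix D: Proof of Theorem 1

Here $J=\lceil K/2\rceil$. For a finite measure $\nu$ of total mass $|\nu|$, let $\mathcal O(\nu)$ be the joint law of the time and location of the first arrival in a Poisson process with intensity $dt\times\nu$. A draw together with its exponential variable has law $\mathcal O(w_kP)$. Superposition of Poisson processes gives
$$\mathrm{TV}\{\mathcal O(\nu+\nu_1),\mathcal O(\nu+\nu_2)\}\le(|\nu_1|+|\nu_2|)/|\nu| .\tag{S.6}$$
For a function $g$ with $|g|\le1/2$, direct calculation gives
$$\mathrm{KL}\{\mathcal O(\nu),\mathcal O((1+g)\nu)\}=\frac{\int\{g-\log(1+g)\}\,d\nu}{|\nu|}\le\frac{\int g^2\,d\nu}{|\nu|}.\tag{S.7}$$

**The data sets.** Put
$$m=\lfloor p/(2K+5)\rfloor,\qquad\Lambda=300K,\qquad M=\lceil\Lambda^3n/m\rceil .$$
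Then $M\ge2\Lambda$ and $1/M\ge cp/(K^4n)$. It suffices to prove the bound $c\Delta_K(L,1/M)$ on average over a random data set.

Choose an even integer $0\le H\le K+1$ and an integer $M'\ge2$. The data consist of $m$ blocks, which occupy disjoint sets of $2H+3$ coordinates. Within a block, a string $s\in\{1,\dots,M\}^H\times\{1,\dots,M'\}$ is represented by the point $(1,s_1,s_1^2,\dots,s_{H+1},s_{H+1}^2)$.

Each block has its own independent uniform string $\theta$. Let $\mathcal C_l$ be the set of strings that agree with $\theta$ in the first $l$ positions. For $0\le l\le H+1$, *layer $l$* spreads mass $q_l=M^{-\lfloor l/2\rfloor}$ uniformly over $\mathcal C_l$, with label $(-1)^l$. We modify the layers in one of two ways.

- *Separable design.* Take $H=2J$ and $M'=M$. For every $l\le H$, delete the part of layer $l$ that lies in $\mathcal C_{l+1}$.
- *Noisy design.* Make this deletion only for $l<H$. Layer $H$ then gives mass $\omega=q_H/M'$ to $z^*=(\theta,1)$. Multiply this mass by $1+\eta\gamma$, where $\gamma\le1/10$ is a positive rational and $\eta$ is uniform on $\{-1,0,1\}$, independently for each block. Give layer $H+1$, which is the point $(\theta,-1)$, mass $\omega\le q_{H+1}$.

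The total mass lies in $[m/2,5m]$, and $P$ is the normalized measure. All masses are rational, so the finitely many possible $P$ in a design are empirical distributions of data sets of one common size.

Let $\Gamma=4\max(M,M')^2$, and let $y_\theta$ be a label of largest mass at $\theta$. On each block define
$$f(s)=y_\theta+\sum_{j=1}^{H+1}(-1)^{j-1}\Gamma^{H+2-j}(s_j-\theta_j)^2 .$$
This is a linear function of the point. If $s$ first differs from $\theta$ in position $l+1$, the term $j=l+1$ dominates and $(-1)^lf(s)\ge\Gamma/2-1\ge1$. Also $f(\theta)=y_\theta$. So $f$ minimizes the hinge risk among all functions.

In the designs below, either $M'\le M$, or $H=0$ and $M'\le M^J$. The points and the coefficient vector then have norm at most $n^{CK}$. It follows that $L^*=L^\circ$, and that this value is $0$ in the separable design and at most $4\omega$ in the noisy design. Every block makes a nonnegative contribution to the excess risk. Since clipping does not increase the risk, we may assume $|\hat h|\le1$.

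**Typical blocks.** In the separable design, add an idle step if $K$ is odd, so that there are $H$ steps. There are always at most $2K$ steps. For a given block, let $S_k$ be the probability that a draw in step $k$ falls in it, given the data set and $w_k$.

These probabilities sum to at most one over the blocks. Hence at least $m/2$ blocks satisfy $\mathbb E\sum_kS_k\le4K/m$. Fix such a block. In the noisy design, condition for now on $\eta=0$ in this block, an event of probability $1/3$. Markov's inequality gives
$$\Pr\bigl(\max_kS_k>\Lambda/m\bigr)\le12K/\Lambda .\tag{S.8}$$

Define an *auxiliary run* of the scheme as follows. In step $k\le H$, the fixed block contains only layers $0,\dots,k$, with no deletion from layer $k$. The other blocks and the normalizing constant are unchanged. In this run, the first $k$ steps depend on $\theta$ only through $\theta_1,\dots,\theta_k$.

For step $k$, $l\in\{k-1,k\}$ and $j\ge l$, let $A_{l,j}$ be the average of $w_k(\cdot,(-1)^l)$ over $\mathcal C_j$. Let $E_k$ be the event that $A_{l,j}\le\Lambda A_{l,l}$ for all these $l$ and $j$.

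**Lemma S.5.** *Suppose the scheme has $H$ or $H+1$ steps. The true and auxiliary runs can be coupled so that, with probability at least $0.9$, they agree in the first $H$ steps, and both $E_k$ and $S_k\le\Lambda/m$ hold at every step.*

*Proof.* In the auxiliary run, $\theta_k,\dots,\theta_{H+1}$ are independent and uniform given $w_k$ and $\theta_1,\dots,\theta_{k-1}$. So $(A_{l,j})_{j\ge l}$ is a nonnegative martingale. By the maximal inequality, $E_k$ fails with probability at most $2/\Lambda$.

Suppose the runs agree before step $k\le H$, and that $E_k$ and $S_k\le\Lambda/m$ hold. By the *weight* of part of the data we mean its unnormalized $w_k$-mass. Put $T=q_{k-1}A_{k-1,k-1}+q_kA_{k,k}$.

For $l\in\{k-1,k\}$, deletion removes weight at most $q_lA_{l,l+1}/M\le\Lambda q_lA_{l,l}/M$ from layer $l$. Consequently,
$$\text{layer }l\text{ retains weight at least }q_lA_{l,l}/2 .\tag{S.9}$$
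The part of the block common to both runs therefore has weight $W\ge T/2$. The part present only in the auxiliary run has weight at most $\Lambda T/M$. Since $q_{l+2}=q_l/M$, the layers beyond $k$ have weight at most $2\Lambda T/M$.

If $T=0$, the two sampling laws coincide. Otherwise, let $W'$ be the weight of the other blocks. By (S.6), the laws of one draw differ in total variation by at most
$$\frac{6\Lambda}{M}\cdot\frac{W}{W+W'}\le\frac{6\Lambda S_k}{M}\le\frac{6\Lambda^2}{mM}\le\frac{6}{\Lambda n}.$$
Couple the draws maximally. Together with (S.8), the total failure probability is at most $(4K+12K+12K)/\Lambda<0.1$. $\square$

**The term $M^{-J}$.** In the separable design, the unnormalized loss on layers $H$ and $H+1$ of the fixed block is
$$M^{-J}\Bigl[\frac1M\sum_{s\in\mathcal C_H\setminus\{\theta\}}\{1-\hat h(s)\}+1+\hat h(\theta)\Bigr]\in[0,4M^{-J}].$$
In the auxiliary run, $\theta$ is uniform on $\mathcal C_H$ given $\hat h$ and $\mathcal C_H$. The mean loss there is at least $2(1-1/M)M^{-J}\ge M^{-J}$. By Lemma S.5, it is at least $0.6M^{-J}$ in the true run.

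Summing over the typical blocks and normalizing gives excess risk at least $cM^{-J}$. This proves the theorem if $L\le8M^{-J}$. From now on, let $L>8M^{-J}$.

**A testing bound.** The next argument is of the kind used for active learning by Beygelzimer et al. (2009). Consider a noisy design with $\omega\le1/4$. Let $\pi_k$ be the probability that a draw in step $k$ equals the point $z^*$ of the fixed block, computed with $\eta=0$. Suppose a number $\bar\pi\ge\omega^2/m^2$ satisfies
$$\Pr\bigl(\max_k\pi_k>\bar\pi\mid\eta=0\bigr)\le0.1,\qquad Kn\gamma^2\bar\pi\le10^{-3}.\tag{S.10}$$
We show that the expected excess risk is at least $c\omega\gamma$, provided (S.10) holds for every typical block.

Changing $\eta$ from $0$ to $\pm1$ multiplies $P$ by $1+g$, where $|g|\le2\gamma$ at $z^*$ and $|g|\le3\gamma\omega/m$ elsewhere. Stop the run before the first step with $\pi_k>\bar\pi$. By (S.7) and the chain rule, the divergence between the stopped runs is at most $13Kn\gamma^2\bar\pi$. Their total variation distance is below $0.1$ by Pinsker's inequality. Removing the stopping adds at most $0.1$.

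Thus the laws of $(\theta,\hat h)$ under $\eta=1$ and $\eta=-1$ are within $0.4$ of each other in total variation. For $\eta=\pm1$, the unnormalized excess loss at $\theta$ is $\omega\gamma\{1-\eta\hat h(\theta)\}$. The expected contribution of the block is therefore at least $\omega\gamma(2-0.8)/3$. Summing over the typical blocks and normalizing proves the claim.

**The term $LM^{-1/2}$.** Take $H=0$, $M'=\lceil4/L\rceil$ and $\gamma\sqrt M\in[1/20,1/10]$. Then $L/5\le\omega\le L/4$, so $L^*\le L$. Since $\pi_k\le S_k$, (S.8) gives (S.10) with $\bar\pi=\Lambda/m$. The excess risk is at least $cLM^{-1/2}$.

**The term $(LM^{-J})^{1/2}$ for $K=2J-1$.** If $L>M^{-(J-1)}$, the preceding term is larger. Otherwise take
$$H=K-1,\qquad M'=\lceil4M^{-(J-1)}/L\rceil\le M,\qquad\gamma\sqrt{M/M'}\in[1/20,1/10].$$
Again $L/5\le\omega\le L/4$.

Consider step $k$ on the event of Lemma S.5, and let $l\le H$ be the even member of $\{k-1,k\}$. The weight of $z^*$ is $\omega A_{l,H+1}\le\omega\Lambda A_{l,l}$. Layer $l$ has weight at least $q_HA_{l,l}/2$, by (S.9) if $l<H$ and directly if $l=H$. Hence
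$$\pi_k\le2\Lambda S_k/M'\le2\Lambda^2/(mM').$$
So (S.10) holds with $\bar\pi=2\Lambda^2/(mM')$. The excess risk is at least a constant multiple of
$$\omega\sqrt{M'/M}=(\omega M^{-J})^{1/2}\ge(LM^{-J}/5)^{1/2}.$$

The largest of these bounds is at least $c\Delta_K(L,1/M)$, which proves Theorem 1. $\square$
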